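\documentclass[11pt]{article}
\usepackage[text={16.5cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\begin{document}

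\title{Approximate capacity of singular spectrum analysis with projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular spectrum analysis (SSA) with $p$ column and $q$ row projection vectors
is known to keep certain linear spaces of time series of dimension $p+q$. The
largest dimension that can be kept is studied when the projection subspaces are
arbitrary, $s$ adaptive eigentriples are added, and a relative error $\ve$ is
allowed in the $L\times K$ trajectory matrix. Suppose that $L\le K$, the ratio
$K/L$ is bounded, and $r=p+q+s$ tends to infinity with $4(r+1)\le L$. It is shown
that the largest dimension is asymptotically
$(1+K/L)(p+s)+(1+L/K)q$ if $\ve\to0$ and $\ln(1/\ve)=o(r)$, and asymptotically $r$
if $\ln(1/\ve)/r\to\infty$. For square matrices this means that the dimension can
be doubled, and no more. The upper bounds rest on a theorem about triangular
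Hankel matrices: each $k$-dimensional real space of them contains a non-zero
matrix whose $k$ leading singular values are equal.
\end{abstract}

\section{Introduction}

Singular spectrum analysis (SSA) splits a time series into interpretable parts by
expanding its $L\times K$ trajectory matrix into rank-one components, see
\cite{GNZ}. In Basic SSA all the components are found from the data. Golyandina
and Shlemov \cite{GS} proposed SSA with projection, where the first $p+q$
components come from projecting the columns and the rows to fixed subspaces of
dimensions $p$ and $q$. Their main theorem describes the series that are left
unchanged when these subspaces are trajectory spaces of series of finite rank.
Such series form a linear space of dimension $p+q$, for example the polynomials of
degree less than $p+q$. Thus the method spends one component per parameter of the
model.

\smallskip
We ask how far this rate can be improved, and we allow three relaxations at once.
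The subspaces may be arbitrary. The projection components may be supplemented by
$s$ adaptive eigentriples, as is done for the `co2' series in \cite{GS}. Finally,
a relative error $\ve$ in the Frobenius norm is permitted. We call the largest
dimension of a linear space of series that can be kept in this sense the
\emph{capacity}. Basic SSA is the case $p=q=0$.

Let $L\le K$ and
\begin{equation}\label{eq:Lambda}
 r=p+q+s,\qquad \Lambda=\Big(1+\frac KL\Big)(p+s)+\Big(1+\frac LK\Big)q .
\end{equation}
Suppose that $K/L$ is bounded, $4(r+1)\le L$ and $r\to\infty$. We prove that the
capacity is $(1+o(1))\Lambda$ if $\ve$ tends to zero more slowly than
exponentially in $r$, and $(1+o(1))r$ if it does so faster than exponentially.
So the rate of \cite{GS} is asymptotically optimal for superexponentially small
errors, and for subexponentially small ones it can be improved by the factor
$\Lambda/r$ and no more. In the latter range a vector spent on the short side of
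the matrix is worth $K/L$ vectors spent on the long side, while an adaptive
eigentriple is worth no more than a fixed vector on the short side.

For the usual choice $L=K$ the bound is explicit. If $\ve\le0.01$, then
\emph{every} linear model with $k$ parameters needs at least
$\big(1-2/\ln(1/\ve)\big)k/2$ components.

\smallskip
Let us compare this with earlier work. We do not regard the exact case as new: for
$\ve=s=0$, $p<L$ and $q<K$, the bound $p+q$ is the classical inequality
$\dim(UV)\ge\dim U+\dim V-1$ for spaces of polynomials, applied to the orthogonal
complements of the two subspaces (cf.\ \cite{Eis}). Approximate ranks of positive
semidefinite Hankel matrices are bounded in \cite{BT,KMS}. The closest result
known to us is due to Iosevich \cite[Proposition~3.2 and Section~4.2]{Ios}. He
obtains the factor $1/2$ for square matrices and series composed of prescribed
Fourier frequencies with suitable phases, the rank being measured by the squared
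ratio of the nuclear and Frobenius norms. The example that attains $\Lambda$
below is an instance of the time--bandwidth count of Landau, Pollak and Slepian
\cite{LP,Sle}. Our main contribution is the converse, which holds for all linear
spaces of series, with no assumption on their frequency content.

The main tool is Theorem~\ref{th:flat}, a Hankel analogue of Milman's lemma that a
$k$-dimensional space of finite sequences contains a non-zero sequence attaining
its maximal modulus $k$ times \cite{Mil}. For general symmetric matrices, the
dimension needed to force a multiple leading eigenvalue grows with the size of the
matrices \cite{FL}. The proof combines a lemma of G\'erard and Grellier \cite{GG}
with the Borsuk--Ulam theorem; see \cite{FM,CFPTT} for related uses of the latter.

\smallskip
Section~\ref{sec:info} fixes the notation and defines the capacity. The upper
bounds are proved in Section~\ref{sec:bounds}. Section~\ref{sec:ex} gives the
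example that attains them and derives the asymptotics. Open questions are listed
in Section~\ref{sec:concl}.

\section{Necessary information}\label{sec:info}

\subsection{Trajectory matrices}

All series $x=(x_1,\dots,x_N)$ are real. The integers $1,\dots,N$ are called
\emph{times}. Transposing if necessary, we assume $2\le L\le K=N-L+1$, and we put
\[
 M=L+K=N+1,\qquad A=M/L\ge2 .
\]
It is convenient to label the rows by half-integers
$a\in\{\frac12,\dots,L-\frac12\}$ and the columns by
$b\in\{\frac12,\dots,K-\frac12\}$. Then the trajectory matrix is
$\cT(x)=(x_{a+b})$. Its antidiagonal $a+b=n$ has $w_n=\min(n,M-n,L)$ entries.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and
\[
 \|x\|_w=\|\cT(x)\|=\Big(\sum_n w_nx_n^2\Big)^{1/2}.
\]
Multiplication by the indicator of a set $T$ is denoted by $\one_T$. Let
$d_\rho(\bY)$ be the Frobenius distance from $\bY$ to the matrices of rank at most
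$\rho$. In terms of singular values, $d_\rho(\bY)^2=\sum_{i>\rho}\sigma_i(\bY)^2$.
The function $d_\rho$ is $1$-Lipschitz and does not increase when $\bY$ is
multiplied by a contraction on either side. We will use the following implication:
\begin{equation}\label{eq:count}
 \sigma_1(\bY)=\dots=\sigma_k(\bY)=1,\quad d_\rho(\bY)\le\kappa\|\bY\|
 \quad\Longrightarrow\quad (1-\kappa^2)k\le\rho .
\end{equation}
It holds because $\|\bY\|^2-\rho\le d_\rho(\bY)^2$ and $\|\bY\|^2\ge k$.

\subsection{SSA with projection and its capacity}

Let $\bP$ and $\bQ$ be the orthogonal projectors on subspaces $\cP\subset\R^L$ and
$\cQ\subset\R^K$. The algorithm of \cite{GS} subtracts the row and column
projections from $\bX=\cT(x)$ and computes the SVD of the residual
$(\bI-\bP)\bX(\bI-\bQ)$. If the projection components are grouped with the $s$
leading eigentriples, the part of $\bX$ that is lost has norm
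$d_s\big((\bI-\bP)\bX(\bI-\bQ)\big)$.

\begin{definition}
Let $0<\ve<1$. A linear space $E\subset\R^N$ is \emph{$\ve$-kept} by
$(\cP,\cQ,s)$ if
\[
 d_s\big((\bI-\bP)\cT(x)(\bI-\bQ)\big)\le\ve\|x\|_w\qquad\text{for all }x\in E .
\]
The \emph{capacity} $D_\ve(p,q,s)$ is the largest dimension of such a space over
all $\cP$ and $\cQ$ with $\dim\cP\le p$ and $\dim\cQ\le q$.
\end{definition}

Throughout, $r\ge1$ and $\Lambda$ are given by \eqref{eq:Lambda}, and
$t=\ln(1/\ve)$. Every $x$ in an $\ve$-kept space satisfies
\begin{equation}\label{eq:weak}
 d_{p+s}\big(\cT(x)(\bI-\bQ)\big)\le\ve\|x\|_w,\qquad d_r(\cT(x))\le\ve\|x\|_w .
\end{equation}
The best approximation of rank $s$ is at least as good as a projection on $s$
further fixed vectors. Together with the polynomials of \cite[Corollary~2]{GS},
this gives
\begin{equation}\label{eq:trivial}
 D_\ve(p,q,s)\ge D_\ve(p+s,q,0)\ge\min(r,N).
\end{equation}

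\begin{remark}
One could measure the error after diagonal averaging instead. Let $\bR$ be the lost
part of $\bX$ and $\mathcal H$ the orthogonal projector on Hankel matrices. Since
$\bR\perp\bX-\bR$, we have $\|\bR\|^2=\langle\mathcal H\bR,\bX\rangle$. So if
$\|\bR\|=\eta\|\bX\|$, the relative error of the reconstructed series in the norm
$\|\cdot\|_w$ lies between $\eta^2$ and $\eta$. This changes $t$ by a factor of at
most $2$ and does not affect the asymptotic results.
\end{remark}

\subsection{Exponential weighting}

For a function $v$ on a finite subset of $\R$ put
$v^\gamma_j=e^{-\gamma j}v_j$, and for a space $V$ of such functions put
$V^\gamma=\{v^\gamma:v\in V\}$. Let $\bQ_\gamma$ be the orthogonal projector on
$\cQ^\gamma$. For $\gamma\ge0$,
\begin{equation}\label{eq:tilt}
 d_\rho\big(\cT(x)(\bI-\bQ)\big)\le\ve\|x\|_w
 \quad\Longrightarrow\quad
 d_\rho\big(\cT(x^\gamma)(\bI-\bQ_\gamma)\big)\le\ve e^{\gamma M}\|x^\gamma\|_w .
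\end{equation}
Indeed, $\cT(x)$ is the sum of a matrix with rows in $\cQ$, a matrix of rank at
most $\rho$, and a matrix of norm at most $\ve\|x\|_w$. Multiply this sum by the
contractions $\diag(e^{-\gamma a})$ on the left and $\diag(e^{-\gamma b})$ on the
right. The result is $\cT(x^\gamma)$, the first term now has rows in $\cQ^\gamma$,
and $\|x\|_w\le e^{\gamma M}\|x^\gamma\|_w$.

\section{Upper bounds on the capacity}\label{sec:bounds}

\subsection{Triangular Hankel matrices}

For $y\in\R^h$ let $\Gamma(y)=(y_{i+j-1})_{i,j=1}^h$ and
$\Gamma'(y)=(y_{i+j})_{i,j=1}^h$, where $y_n=0$ for $n>h$. We call $\Gamma(y)$ a
\emph{triangular Hankel matrix}. For $y\ne0$ put $\sigma=\sigma_1(\Gamma(y))>0$
and
\[
 U(y)=\ker\big(\Gamma(y)^2-\sigma^2\bI\big),\qquad
 U'(y)=\ker\big(\Gamma'(y)^2-\sigma^2\bI\big).
\]
The next statement is a special case of \cite[Lemma~1]{GG}. We include its short
proof.

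\begin{lemma}\label{lem:GG}
$\dim U'(y)=\dim U(y)-1$.
\end{lemma}

\begin{proof}
Let $\bS$ be the shift $e_j\mapsto e_{j+1}$, $e_h\mapsto0$. The matrix
$\Gamma'=\Gamma\bS$ is symmetric, so
$(\Gamma')^2=\Gamma\bS\bS^{\mathrm T}\Gamma=\Gamma^2-yy^{\mathrm T}$. Both
$\sigma^2\bI-\Gamma^2$ and $yy^{\mathrm T}$ are positive semidefinite, hence
$U'=U\cap y^\perp$. It remains to exclude $U'=U$. For $f\in U'$ we have
$\sigma|f|=|\Gamma\bS f|\le\sigma|\bS f|\le\sigma|f|$, so $\bS f\in U$ and
$|\bS f|=|f|$. If $U'=U$, the nilpotent matrix $\bS$ maps the non-zero space $U$
isometrically into itself, which is impossible.
\end{proof}

\begin{theorem}\label{th:flat}
Every subspace $V\subset\R^h$ of dimension $k\ge1$ contains a vector $y$ with
\[
 \sigma_1(\Gamma(y))=\dots=\sigma_k(\Gamma(y))=1 .
\]
\end{theorem}

\begin{proof}
We may assume $k\ge2$. For $y$ in the unit sphere of $V$ let
$n_\pm=\dim\ker(\Gamma\mp\sigma\bI)$ and $n'_\pm=\dim\ker(\Gamma'\mp\sigma\bI)$.
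These four integers are upper semicontinuous functions of $y$. By
Lemma~\ref{lem:GG} their sum is $2\dim U(y)-1$. Therefore
\[
 \chi(y)=n_+-n_-+n'_+-n'_-
\]
is an odd integer, and in particular is not zero. Also $\chi(-y)=-\chi(y)$.

Let $Z_j$ be the part of the sphere where $\dim U(y)=j$. On $Z_j$ the four
semicontinuous integers have a constant sum, so each of them is locally constant
there. Hence the sets $Z_j^\pm=\{y\in Z_j:\pm\chi(y)>0\}$ partition $Z_j$, are
antipodal to each other, and neither meets the closure of the other. Put
\[
 f_j(y)=\dist(y,Z_j^-)-\dist(y,Z_j^+),
\]
or $f_j=0$ if $Z_j$ is empty. This function is continuous and odd on the whole
sphere, and it has no zero in $Z_j$. By the Borsuk--Ulam theorem, the $k-1$
functions $f_1,\dots,f_{k-1}$ have a common zero $y$ on the sphere. Then
$\dim U(y)\ge k$, and it remains to rescale $y$.
\end{proof}

The theorem is sharp, as $V=\R^h$ shows. By \eqref{eq:count}, if
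$d_r(\Gamma(y))\le\kappa\|\Gamma(y)\|$ on $V$, then $(1-\kappa^2)\dim V\le r$.
Thus for triangular matrices a small error gives almost no gain in dimension. We
bound the capacity by finding triangular matrices inside the trajectory matrix.

\subsection{Square trajectory matrices}

\begin{theorem}\label{th:square}
If $L=K$ and $\ve\le0.01$, then $D_\ve(p,q,s)\le\dfrac{2r}{1-2/t}$.
\end{theorem}

\begin{proof}
Let $\dim E=k$ and $d_r(\cT(x))\le\ve\|x\|_w$ on $E$. The quadratic form
$\sum_{n<L}w_nx_n^2-\sum_{n>L}w_nx_n^2$ is semidefinite on a subspace
$E'\subset E$ of dimension at least $k/2$. Reversing time if necessary, we assume
that it is non-negative there. For $x\in E'$ put
$\alpha^2=\sum_{n\le L}w_nx_n^2$. Then $\sum_{n>L}w_nx_n^2\le\alpha^2$ and
$\|x\|_w\le\sqrt2\,\alpha$.

Let $u_n=(n-L)/L$, $y_n=e^{-tu_n/2}x_n$, $h=\lfloor4L/3\rfloor$ and
$\Gamma=\Gamma(y_1,\dots,y_h)$. We have $\|\Gamma\|\ge\alpha$, so the linear map
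$x\mapsto\Gamma$ is injective on $E'$. The matrix $\cT(y)$ is obtained from
$e^{t/2}\cT(x)$ by multiplication by diagonal contractions, whence
\[
 d_r(\cT(y))\le e^{t/2}\ve\sqrt2\,\alpha=\sqrt{2\ve}\,\alpha .
\]
Pad $\cT(y)$ with zeros to the size $h\times h$. It agrees with $\Gamma$ on the
antidiagonals $n\le L$. If $0<u_n\le1/3$, they differ in at most $n-w_n=2Lu_n$
entries of the $n$th antidiagonal, and if $u_n>1/3$, in at most $w_n$ entries. Both
numbers are at most $3u_nw_n$. Therefore
\[
 \|\Gamma-\cT(y)\|^2\le\sum_{n>L}3u_ne^{-tu_n}w_nx_n^2\le\frac3{et}\,\alpha^2 .
\]
So $d_r(\Gamma)\le\kappa\|\Gamma\|$ with $\kappa=\sqrt{3/(et)}+\sqrt{2\ve}$. For
$\ve\le0.01$ we have $t\kappa^2\le(1.06+0.31)^2<2$. Theorem~\ref{th:flat} and
\eqref{eq:count} give $(1-2/t)k/2\le r$.
\end{proof}

\subsection{Localization of a linear space}

For rectangular matrices we need many triangles at once. The first step shows
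that, after a random exponential weighting, most of any linear space splits into
parts concentrated on short intervals. It is a quantitative version of the
familiar passage from a space of polynomials to their leading monomials.

Let $V$ be a space of real functions on a finite set $Z\subset\R$, with a norm
$\|v\|_c=(\sum_jc_jv_j^2)^{1/2}$, $c_j>0$. For spaces of series we take $c=w$, and
for subspaces of $\R^K$ we take $c=1$. Fix $0<\theta\le1/4$. For $T\subset\R$
define
\begin{itemize}
\item $\inn(V,T)$, the largest dimension of a subspace of $V$ on which
$\|v-\one_Tv\|_c\le2\theta\|v\|_c$;
\item $\out(V,T)$, the smallest codimension of a subspace of $V$ on which
$\|\one_Tv\|_c\le2\theta\|v\|_c$.
\end{itemize}
Given $\delta>0$ and an interval $T$ with endpoints $u<u'$, write
$T^-=(u+\delta,u'-\delta)$ and $T^+=[u-\delta,u'+\delta]$.

\begin{lemma}\label{lem:loc}
Let $\dim V=k$ and $\theta=e^{-\Delta\delta}\le1/4$. Let $\gamma$ be uniformly
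distributed on $\{\Delta,2\Delta,\dots,g\Delta\}$. There is a non-negative measure
$\mu$ on $Z$ of total mass $k$ such that for every bounded interval $T$
\[
 \Ex\inn(V^\gamma,T)\ge\mu(T^-)-2k/g,\qquad
 \Ex\out(V^\gamma,T)\le\mu(T^+)+2k/g .
\]
\end{lemma}

\begin{proof}
Let $\iota(\gamma,u)$ be the number of positive eigenvalues of the quadratic form
\[
 F_u(z)=\|\one_{(-\infty,u)}z\|_c^2-\|\one_{[u,\infty)}z\|_c^2
\]
on $V^\gamma$. As a function of $u$, it does not decrease, goes from $0$ to $k$, and
depends only on $Z\cap(-\infty,u)$. Hence $\Ex\,\iota(\gamma,u)=\mu((-\infty,u))$
for a measure $\mu$ on $Z$ of mass $k$. Replacing $\gamma$ by $\gamma\pm\Delta$
changes one term of the average, so it changes the expectation by at most $k/g$.

The form $F_{u-\delta}$ is non-negative on a subspace of $V^{\gamma-\Delta}$ of
dimension $\iota(\gamma-\Delta,u-\delta)$. For $z$ in this subspace and
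$v=z^\Delta$,
\[
 \|\one_{[u,\infty)}v\|_c\le e^{-\Delta u}\|\one_{[u-\delta,\infty)}z\|_c
 \le e^{-\Delta u}\|\one_{(-\infty,u-\delta)}z\|_c\le\theta\|v\|_c .
\]
These $v$ form a subspace $V_-(u)\subset V^\gamma$. Likewise, $F_{u+\delta}$ is
non-positive on a subspace of $V^{\gamma+\Delta}$ of dimension
$k-\iota(\gamma+\Delta,u+\delta)$. For $z$ in it and $v=z^{-\Delta}$,
\[
 \|\one_{(-\infty,u]}v\|_c\le e^{\Delta u}\|\one_{(-\infty,u+\delta)}z\|_c
 \le e^{\Delta u}\|\one_{[u+\delta,\infty)}z\|_c\le\theta\|v\|_c .
\]
These $v$ form a subspace $V_+(u)\subset V^\gamma$.

Let $T$ have endpoints $u<u'$. The space $V_-(u')\cap V_+(u)$ shows that
\[
 \inn(V^\gamma,T)\ge\iota(\gamma-\Delta,u'-\delta)-\iota(\gamma+\Delta,u+\delta).
\]
Now take $v_-\in V_-(u)$ and $v_+\in V_+(u')$, and put
$\alpha^2=\|v_-\|_c^2+\|v_+\|_c^2$. Splitting the inner product at $u$ gives
$|\langle v_-,v_+\rangle_c|\le\theta\alpha^2$. So
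$\|v_-+v_+\|_c^2\ge\alpha^2/2$, while
$\|\one_T(v_-+v_+)\|_c^2\le2\theta^2\alpha^2$. Thus the sum $V_-(u)+V_+(u')$ is
direct and shows that
\[
 \out(V^\gamma,T)\le\iota(\gamma+\Delta,u'+\delta)-\iota(\gamma-\Delta,u-\delta).
\]
Taking expectations proves both claims (the first is trivial if $T^-$ is empty).
\end{proof}

\subsection{Chains of squares}

A \emph{square} is a set $I\times J$ formed by $h$ consecutive rows and $h$
consecutive columns, for some $h\ge1$. It meets the $2h-1$ antidiagonals with
numbers in $I+J$. We call the first $h$ of these numbers its \emph{upper half} and
the last $h$ its \emph{lower half}.

\begin{definition}
A \emph{chain} of length $\ell$ consists of squares $I_i\times J_i$ and intervals
$T_i$, $i=1,\dots,\ell$, such that $I_1<\dots<I_\ell$, $J_1<\dots<J_\ell$, and the
times in $T_i$ all lie in the upper half or all lie in the lower half of the $i$th
square. The chain is \emph{$\delta$-thick} if for each time $n\in T_i$ the $n$th
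antidiagonal either has at least $\delta$ entries in $I_i\times J_i$ or lies
entirely in it.
\end{definition}

Note that the sets $I_i+J_i$ are disjoint.

\begin{lemma}\label{lem:chain}
Let $\theta\le1/(4\sqrt\ell)$ and
$d_\rho\big(\cT(y)(\bI-\bQ)\big)\le\theta\|y\|_w$ for all $y$ in a linear space
$E$. For every $\delta$-thick chain of length $\ell$ and every $\beta\ge1/\delta$,
\[
 (1-\kappa^2)\sum_i\inn(E,T_i)\le\rho+\sum_i\out(\cQ,J_i),\qquad
 \kappa=(\beta\delta)^{-1/2}+20\theta\sqrt\ell\,e^{\beta\ell M}.
\]
If all the antidiagonals $n\in T_i$ lie entirely in their squares, one can take
$\kappa=10\theta\sqrt\ell$.
\end{lemma}

\begin{proof}
Put $k_i=\inn(E,T_i)$, $\rho'=\rho+\sum_i\out(\cQ,J_i)$ and $J=\bigcup_iJ_i$. We
may assume $\sum_ik_i>0$.

\smallskip
\emph{Step 1: truncation.} Let $E_i\subset E$ be a subspace realizing $k_i$, and
let $G_i=\one_{T_i}E_i$. On $E_i$ we have $\|\one_{T_i}y\|_w\ge\|y\|_w/2$, so
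$\dim G_i=k_i$. Take $x=\sum_ix^{(i)}$ with $x^{(i)}=\one_{T_i}y^{(i)}$,
$y^{(i)}\in E_i$, and put $y=\sum_iy^{(i)}\in E$. The $x^{(i)}$ have disjoint
supports, so
\[
 \|y-x\|_w\le4\theta\sum_i\|x^{(i)}\|_w\le4\theta\sqrt\ell\,\|x\|_w,\qquad
 \|y\|_w\le2\|x\|_w .
\]
Intersecting the subspaces that realize $\out(\cQ,J_i)$, we get
$\cQ_*\subset\cQ$ of codimension at most $\rho'-\rho$ on which
$|\one_Jv|\le2\theta\sqrt\ell\,|v|$. Let $\bQ_*$ be the projector on it, and write
\[
 \cT(y)=\cT(y)(\bI-\bQ)+\cT(y)(\bQ-\bQ_*)+\cT(y)\bQ_* .
\]
The second term has rank at most $\rho'-\rho$. The third, restricted to the
columns $J$, has norm at most $2\theta\sqrt\ell\,\|y\|_w$. Therefore, for all
$x\in G_1+\dots+G_\ell$,
\begin{equation}\label{eq:trunc}
 d_{\rho'}\big(\cT(x)\one_J\big)\le\|y-x\|_w+(\theta+2\theta\sqrt\ell)\|y\|_w
 \le10\theta\sqrt\ell\,\|x\|_w .
\end{equation}

\emph{Step 2: suppressing the entries outside the squares.} Define
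\[
 \phi(a)=\beta\sum_j\dist(a,I_j),\quad\psi(b)=\beta\sum_j\dist(b,J_j),\quad
 \zeta(n)=\beta\sum_j\dist(n,I_j+J_j).
\]
Always $\dist(a+b,I_j+J_j)\le\dist(a,I_j)+\dist(b,J_j)$. If $(a,b)$ belongs to one
of the squares, equality holds for every $j$, because the rows and the columns of
the squares are ordered in the same way. Hence $\zeta(a+b)=\phi(a)+\psi(b)$ on the
squares, and
\begin{equation}\label{eq:decay}
 \zeta(a+b)-\phi(a)-\psi(b)\le-\beta\big(\dist(a,I_i)+\dist(b,J_i)\big)
 \qquad\text{if }a+b\in T_i .
\end{equation}

For $z$ in the $k_i$-dimensional space $e^{-\zeta}G_i$, the submatrix of $\cT(z)$
on $I_i\times J_i$ determines $z$. It is a triangular Hankel matrix, after
reversal of the rows and columns in the case of a lower half. By
Theorem~\ref{th:flat}, choose $z^{(i)}\in e^{-\zeta}G_i$ for which the $k_i$ leading
singular values of this submatrix equal $1$; take $z^{(i)}=0$ if $k_i=0$. Put
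$z=\sum_iz^{(i)}$, $x=e^\zeta z$ and
\[
 \bW=\diag(e^{-\phi})\,\cT(x)\diag(e^{-\psi})
 =\big(e^{\zeta(a+b)-\phi(a)-\psi(b)}z_{a+b}\big).
\]
Let $\bY$ agree with $\bW$ on the squares and vanish elsewhere. It is block
diagonal, and its blocks are the chosen submatrices. So its $\sum_ik_i$ leading
singular values equal $1$.

Consider a time $n\in T_i$ whose antidiagonal is not contained in the $i$th square.
It contributes at least $\delta z_n^2$ to $\|\bY\|^2$. By \eqref{eq:decay}, an entry
of $\bW$ lying $j$ steps outside the square along this antidiagonal has modulus at
most $e^{-\beta j}|z_n|$. So the contribution to $\|\bW-\bY\|^2$ is at most
$2z_n^2\sum_{j\ge1}e^{-2\beta j}\le z_n^2/\beta$. Consequently,
\[
 \|\bW-\bY\|\le(\beta\delta)^{-1/2}\|\bY\|,\qquad
 \|x\|_w\le e^{\beta\ell M}\|\bW\|\le2e^{\beta\ell M}\|\bY\| .
\]
Since $\bY=\bY\one_J$ and the diagonal factors in $\bW$ are contractions,
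\eqref{eq:trunc} gives
\[
 d_{\rho'}(\bY)\le\|\bW-\bY\|+d_{\rho'}\big(\cT(x)\one_J\big)\le\kappa\|\bY\| .
\]
Now apply \eqref{eq:count}. For the last assertion use the same construction with
$\beta=0$; then $\cT(x)=\bW=\bY$.
\end{proof}

\subsection{Rectangular trajectory matrices}

We now place a random chain along the diagonal of the $L\times K$ rectangle. It
covers each time with probability about $L/M$ and each column with probability
about $L/K$. These two numbers produce the coefficients in $\Lambda$.

\begin{theorem}\label{th:main}
Let $m\ge10$ be an integer. If $L\ge m^2$ and $t\ge11A^3m^8$, then
\[
 D_\ve(p,q,s)\le\frac{m+6}{m-9}\,\Lambda .
\]
\end{theorem}

\begin{proof}
Let $E$ be $\ve$-kept and $\dim E=k$. Put
\[
 h=\frac Lm,\quad\delta=\frac L{m^2}\ge1,\quad\beta=\frac{4m}\delta,\quad
 \Delta=\frac{5Am^4}\delta,\quad\theta=e^{-5Am^4},\quad g=\lceil2Am^2\rceil .
\]
Since $M/\delta=Am^2$, we have $g\Delta M+5Am^4\le11A^3m^8$. By \eqref{eq:weak} and
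\eqref{eq:tilt}, Lemma~\ref{lem:chain} applies to $E^\gamma$ and $\cQ^\gamma$ with
$\rho=p+s$, for all $0\le\gamma\le g\Delta$ and $\ell\le m$. Its constant satisfies
$\kappa\le\frac12m^{-1/2}+20\sqrt m\,e^{-Am^4}\le m^{-1/2}$.

\smallskip
\emph{The chain.} Fix $\tau\in[0,1]$. For $i=1,2,\dots$ put $\tau_i=\tau-i/m$ and
\[
 R_i=[\tau_iL,\tau_iL+h),\quad C_i=[\tau_iK,\tau_iK+h),\quad
 T_i=(\tau_iM+2\delta,\ \tau_iM+h-2\delta).
\]
Retain only those $i$ for which $T_i$ contains a time. For them $\tau_iM+h>0$, so
$i<m\tau+1/2$. Choose a square in $R_i\times C_i$ as follows.
\begin{itemize}
\item If $\tau_i\ge0$, then $R_i\subset[0,L]$ and $C_i\subset[0,K]$. Take the first
$\lfloor h\rfloor$ rows in $R_i$ and the first $\lfloor h\rfloor$ columns in $C_i$.
The first antidiagonal of this square has a number $n_0\in[\tau_iM,\tau_iM+2)$.
For a time $n\in T_i$ we get $\delta\le n-n_0+1\le\lfloor h\rfloor$. So $n$ is in
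the upper half, and its antidiagonal has $n-n_0+1\ge\delta$ entries in the square.
\item If $\tau_i<0$, let $h_0$ be the largest time in $T_i$, and take the first
$h_0$ rows and columns of the matrix. They lie in $R_i$ and $C_i$, because
$h_0<\tau_iM+h\le\min(\tau_iL,\tau_iK)+h$. The antidiagonals $n\in T_i$ are in the
upper half and lie entirely in this square.
\end{itemize}
The intervals $R_i$ are disjoint and lie below $\tau L$. The intervals $C_i$ are
disjoint, since $h\le K/m$, and lie below $\tau K$ in the same order.

Perform the same construction for $1-\tau$ and apply the reflection
$(a,b,n)\mapsto(L-a,K-b,M-n)$. This gives squares with rows above $\tau L$ and
columns above $\tau K$, which use their lower halves. The two families together
form a $\delta$-thick chain. Its length is less than
$m\tau+m(1-\tau)+1$, and so is at most $m$. Below, sums over $i$ run over both
families.

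\smallskip
\emph{Averaging over $\gamma$.} Let $\mu$ and $\mu'$ be the measures that
Lemma~\ref{lem:loc} assigns to $E$ and $\cQ$. They do not depend on $\tau$, and
their masses are $k$ and at most $q$. As $J_i\subset C_i$ and
$2m/g\le1/(Am)\le L/(Km)$, Lemmas~\ref{lem:loc} and~\ref{lem:chain} give
\begin{equation}\label{eq:avg}
 \Big(1-\frac1m\Big)\Big(\sum_i\mu(T_i^-)-\frac k{Am}\Big)
 \le p+s+\sum_i\mu'(C_i^+)+\frac{qL}{Km}.
\end{equation}

\emph{Averaging over $\tau$.} Let $\tau$ be uniform on $[0,1]$. A time $n$ belongs
to the interval $T_i^-$ of the first family when $\tau$ lies in a certain
subinterval of $\big(\frac nM+\frac{i-1}m,\frac nM+\frac im\big)$ of length
$(h-6\delta)/M$. This subinterval is contained in $[0,1]$ for
$i\le\lfloor m(1-n/M)\rfloor$. By symmetry, the second family provides
$\lfloor mn/M\rfloor$ such subintervals, so there are at least $m-1$ in total.
Therefore
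\[
 \Ex\sum_i\mu(T_i^-)\ge k\,\frac{(m-1)(h-6\delta)}M\ge\Big(1-\frac7m\Big)\frac kA .
\]
A column $b$ belongs to a given $C_i^+$ with probability at most $(h+2\delta)/K$.
In the first family this is possible only if $b\le K-iK/m+h+\delta$, which implies
$i\le m(1-b/K)+1+1/m$. In the second it requires $i\le mb/K+1+1/m$. At most $m+2$
indices remain, so
\[
 \Ex\sum_i\mu'(C_i^+)\le q\,\frac{(m+2)(h+2\delta)}K=\Big(1+\frac2m\Big)^2\frac{qL}K .
\]
Substitution into \eqref{eq:avg} yields $(1-9/m)\,k/A\le(1+6/m)(p+s+qL/K)$. Since
$A(p+s+qL/K)=\Lambda$, the theorem follows.
\end{proof}

\subsection{Very small errors}

At exponentially high accuracy a new restriction appears: a series concentrated
away from both ends cannot have a trajectory matrix of nearly low rank.

We use the Mahler measure $\mathrm M(f)$ of a polynomial, that is, the geometric
mean of its modulus on the unit circle. It is multiplicative and satisfies
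$2^{-\deg f}|f|\le\mathrm M(f)\le|f|$, where $|f|$ is the Euclidean norm of the
coefficients \cite{Mah}. Consequently,
\begin{equation}\label{eq:mahler}
 |f_1f_2|\ge2^{-\deg f_1-\deg f_2}|f_1|\,|f_2| .
\end{equation}

\begin{lemma}\label{lem:interior}
Let $4(r+1)\le L$, and let $x$ vanish outside an interval
$T=[u,u+L/8]\subset[3L/8,\,M-3L/8]$. Then $d_r(\cT(x))\ge32^{-r}\|x\|_w$.
\end{lemma}

\begin{proof}
Row $a$ contains all the times of $T$ if $\max(0,u+L/8-K)<a<\min(u,L)$. This range
has length at least $3L/8$, so there are at least $3L/8-1\ge L/4$ such rows. Put
$v=\lfloor L/(4r+4)\rfloor\ge L/(8r+8)$. Take $v(r+1)$ consecutive rows of this
kind and split them into $v$ arithmetic progressions with step $v$.

A linear combination of the $r+1$ rows of one progression, with coefficient vector
$f$, is the full convolution of $x$ with a filter of step $v$. Splitting the times
by their residues modulo $v$ turns it into products of a polynomial of degree at
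most $r$ and norm $|f|$ with polynomials of degree at most $L/(8v)\le r+1$. The
squared norms of the latter add up to $|x|^2$. By \eqref{eq:mahler}, the combination
has norm at least $2^{-2r-1}|f|\,|x|$.

Thus each of the $v$ submatrices is at distance at least $2^{-2r-1}|x|$ from the
matrices of rank at most $r$. Since $\|x\|_w^2\le L|x|^2$,
\[
 d_r(\cT(x))^2\ge v\,4^{-2r-1}|x|^2\ge\frac{\|x\|_w^2}{32(r+1)16^r}
 \ge32^{-2r}\|x\|_w^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:tiny}
Let $4(r+1)\le L$ and let $g>32A$ be an integer. If $t\ge195Agr$, then
\[
 D_\ve(p,q,s)\le\frac r{1-32A/g}.
\]
In particular, $D_\ve(p,q,s)=r$ if moreover $g>32A(r+1)$.
\end{theorem}

\begin{proof}
Let $E$ be $\ve$-kept and $\dim E=k$. Take $\delta=L/32$, $\Delta=6r/\delta$,
$\theta=e^{-6r}$, and let $\mu$ be the measure of Lemma~\ref{lem:loc}. Here
$g\Delta M=192Agr$. By \eqref{eq:weak} and by \eqref{eq:tilt} with $\cQ=\{0\}$, we
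have $d_r(\cT(y))\le\theta\|y\|_w$ on $E^\gamma$ for $0\le\gamma\le g\Delta$.

The intervals $T_1=[-L,L/2]$ and $T_2=[M-L/2,M+L]$, with the two corner squares of
side $\lfloor L/2\rfloor$, form a chain to which the last assertion of
Lemma~\ref{lem:chain} applies. As $\kappa^2=200\theta^2<1/(r+1)$, the integer
$\inn(E^\gamma,T_1)+\inn(E^\gamma,T_2)$ is at most $r$. Hence
$\mu(T_1^-)+\mu(T_2^-)\le r+4k/g$.

Let $T$ be as in Lemma~\ref{lem:interior}. If a non-zero $y\in E^\gamma$ satisfied
$\|y-\one_Ty\|_w\le2\theta\|y\|_w$, then $x=\one_Ty\ne0$ would satisfy
$d_r(\cT(x))\le3\theta\|y\|_w\le6\theta\|x\|_w$. This is impossible, since
$6\theta<32^{-r}$. So $\inn(E^\gamma,T)=0$ and $\mu(T^-)\le2k/g$.

The times not covered by $T_1^-$ and $T_2^-$ lie in
$[L/2-\delta,\,M-L/2+\delta]$, a segment of length $(16A-15)L/16$. It can be covered
by at most $16A-13$ open intervals of length $L/16$ centred at its points, and each
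of these has the form $T^-$ with $T$ as in Lemma~\ref{lem:interior}. Adding up,
$k\le r+32Ak/g$. The last statement follows from \eqref{eq:trivial}, because the
bound is then less than $r+1$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Series with frequencies in two bands}

We show that $\Lambda$ is attained up to lower-order terms. The projection
subspaces are trajectory spaces of sums of sinusoids, so they belong to the class
considered in \cite{GS}. Write $e_\omega(n)=e^{2\pi\mathrm i\omega n}$. The first
step is a standard windowing argument from the theory of Fourier extension, cf.\
\cite{Boy}.

\begin{lemma}\label{lem:band}
Let $\nu$, $p$, $H$ be positive integers with $16\nu<p\le H$. There is a subspace
$\cP\subset\R^H$ of dimension at most $p$ such that the restriction of $e_\omega$
to $H$ consecutive integers satisfies
\[
 |(\bI-\bP)e_\omega|\le2^{-\nu}\sqrt{2H}\qquad\text{for }
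 |\omega|\le\frac{p-4\sqrt{\nu p}}{2H}.
\]
\end{lemma}

\begin{proof}
Put $\xi=\sqrt{\nu p}/H$, $v=\lceil1/\xi\rceil$ and $H'=H+2\nu(v-1)$. Then
$H'\le H(1+2\sqrt{\nu/p})\le2H$. Let $\cP$ be spanned by the real and imaginary
parts of $e_{j/H'}$, $|j|<p/2$. The position of the $H$ integers is irrelevant,
since a shift multiplies each exponential by a constant of modulus one. Every other
frequency $j/H'$ is at distance at least $p/(2H')-|\omega|\ge\xi$ from $\omega$
modulo $1$.

Let $f_0$ be the indicator of $H+\nu(v-1)$ consecutive integers. Convolve it $\nu$
times with the uniform distribution on $\{0,\dots,v-1\}$. The result $f$ is
supported on $H'$ consecutive integers and equals $1$ on $H$ consecutive ones. The
Fourier transform of the uniform distribution has modulus at most
$1/(2v\xi)\le1/2$ at distance at least $\xi$ from the integers. So, at the other
frequencies, the discrete Fourier coefficients of $fe_\omega$ of length $H'$ are at
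most $2^{-\nu}$ times those of $f_0e_\omega$ in modulus. By Parseval's identity,
dropping them changes $fe_\omega$ by at most $2^{-\nu}|f_0|\le2^{-\nu}\sqrt{2H}$.
Restrict this approximation to the $H$ integers where $f=1$.
\end{proof}

\begin{theorem}\label{th:example}
Let $\Lambda\le M$ and $\nu=\lceil\log_2(4\Lambda/\ve)\rceil$. Then
\[
 D_\ve(p,q,s)\ge\Lambda-8A\sqrt{\nu r}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:trivial} we may assume $s=0$. Then $\Lambda\le M$ means
$p/L+q/K\le1$. Put
\[
 W_1=\frac{p-4\sqrt{\nu p}}{2L},\qquad W_2=\frac{q-4\sqrt{\nu q}}{2K}.
\]
Let $\Omega$ consist of the frequencies $j/N$ modulo $1$ that lie within $W_1$ of
$0$ or within $W_2$ of $1/2$. A band with $W_i\le0$ is omitted, together with its
projection. The set $\Omega$ is symmetric, so the real series
$x=\sum_{\omega\in\Omega}c_\omega e_\omega$ form a space $E$ of dimension
$k=|\Omega|$. The bands are disjoint, and a band that is present contains between
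$2W_iN-1$ and $2W_iN+1$ frequencies. Hence $k\le\Lambda$ and
\[
 k\ge2(W_1+W_2)N-2\ge\Lambda-3-4\sqrt2A\sqrt{\nu r}\ge\Lambda-8A\sqrt{\nu r}.
\]

Assume $k\ge1$. Take $\cP$ from Lemma~\ref{lem:band} with $H=L$. To get $\cQ$, apply
the lemma with $q$ and $K$ and change the sign of every second coordinate; this
shifts the band by $1/2$. The matrix $\cT(e_\omega)$ is an outer product of two
exponentials with frequency $\omega$. For $\omega\in\Omega$ the lemma applies to one
of the factors, so $\|(\bI-\bP)\cT(e_\omega)(\bI-\bQ)\|\le2^{-\nu}\sqrt{2LK}$.
Thus, for $x\in E$,
\[
 \|(\bI-\bP)\cT(x)(\bI-\bQ)\|^2\le4^{-\nu}\,2kLK\,|c|^2 .
\]
On the other hand, $|x|^2=N|c|^2$ and $x_n^2\le k|c|^2$. So the times with
$\min(n,M-n)\le N/(4k)$ carry at most half of $|x|^2$. At the other times
$w_n\ge L/(4k)$, which gives $\|x\|_w^2\ge LN|c|^2/(8k)$. As $K\le N$, the relative
error is at most $4k\,2^{-\nu}\le\ve$.
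\end{proof}

\subsection{Comparison with the upper bounds}

\begin{corollary}\label{cor:asymp}
Let $L$, $K$, $p$, $q$, $s$ and $\ve$ vary so that $K/L\ge1$ is bounded,
$4(r+1)\le L$ and $r\to\infty$.
\begin{enumerate}
\item If $\ve\to0$ and $\ln(1/\ve)/r\to0$, then $D_\ve(p,q,s)/\Lambda\to1$.
\item If $\ln(1/\ve)/r\to\infty$, then $D_\ve(p,q,s)/r\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $r\le\Lambda\le Ar\le M$. In the first case Theorem~\ref{th:example} applies
with $\nu=o(r)$, and Theorem~\ref{th:main} eventually applies with any fixed $m$. In
the second case use \eqref{eq:trivial} and Theorem~\ref{th:tiny} with any fixed
large $g$.
\end{proof}

The two regimes are different, because $\Lambda/r\ge1+L/K$.

In SSA a trend is often understood as a series whose periodogram is concentrated
at low frequencies \cite{Ale}. Let $L=K$, and consider the trends composed of the
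$k$ Fourier frequencies nearest to zero, with $k$ odd. Keeping them exactly by the
method of \cite{GS} takes $k$ projection vectors. If $k\le L$ and
$\ln(k/\ve)=o(k)$, the construction above keeps them with error $\ve$ by
$(1+o(1))k/2$ column vectors. By Theorem~\ref{th:square}, as $\ve\to0$, no choice of
subspaces and no use of adaptive eigentriples does asymptotically better, for this
or any other model of dimension $k$.

\subsection{The role of small errors}

In view of the triangular case, one might expect $(1-\ve^2)D_\ve\le\Lambda$ for all
$\ve$. This is false. Let $L=2$, $K\ge5$, $p=s=0$, and let $\cQ$ be spanned by
$(1,0,\dots,0,1)^{\mathrm T}$. For $x=(2\alpha,\beta,0,\dots,0,\alpha,2\beta)$ we have
\[
 \|x\|_w^2=6(\alpha^2+\beta^2),\qquad\|\cT(x)\bQ\|^2=\tfrac92(\alpha^2+\beta^2).
\]
So a two-dimensional space is kept with $\ve=1/2$, and
$(1-\ve^2)D_\ve\ge3/2>1+2/K=\Lambda$. Here one projection vector serves both ends
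of the series. Lemma~\ref{lem:loc} is what rules out a gain from such vectors when
$\ve$ is small.

\section{Conclusion}\label{sec:concl}

For trajectory matrices of bounded aspect ratio and a growing number $r$ of
components with $4(r+1)\le L$, the capacity of SSA with projection has been found
on both sides of the scale $\ln(1/\ve)\asymp r$. For superexponentially small errors
the rate of Golyandina and Shlemov, one parameter per component, is asymptotically
the best possible. For errors that tend to zero subexponentially, the best rate is
$1+K/L$ for a projection vector on the short side or an adaptive eigentriple, and
$1+L/K$ for a projection vector on the long side. These statements concern keeping
a component in the absence of any residual. The upper bounds are therefore
necessary conditions for extraction, while the example says nothing about
separability from noise.

Three questions remain open. The first is the behaviour of $D_\ve/r$ when
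$\ln(1/\ve)/r$ tends to a positive constant. The second is whether the exact
equality $D_\ve=r$, proved here for $\ln(1/\ve)$ of order $A^2r^2$, already holds
for $\ln(1/\ve)$ of order $r$. Finally, the constants in Theorem~\ref{th:main} are
large and grow with $K/L$. It would be useful to have, for all window lengths, a
bound as explicit as that of Theorem~\ref{th:square}.

\begin{thebibliography}{99}

\bibitem{Ale} T.~Alexandrov. A method of trend extraction using singular spectrum
analysis. \emph{REVSTAT}, 7(1):1--22, 2009.

\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with
displacement structure. arXiv:1609.09494, 2016.

\bibitem{Boy} J.~P. Boyd. A comparison of numerical algorithms for Fourier
extension of the first, second, and third kinds. \emph{J. Comput. Phys.},
178:118--160, 2002.

\bibitem{CFPTT} I.~Chalendar, E.~Fricain, A.~I. Popov, D.~Timotin, and V.~G.
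Troitsky. Finitely strictly singular operators between James spaces.
\emph{J. Funct. Anal.}, 256:1258--1268, 2009.

\bibitem{Eis} D.~Eisenbud. Linear sections of determinantal varieties.
\emph{Amer. J. Math.}, 110:541--575, 1988.

\bibitem{FM} S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic
functions. \emph{Duke Math. J.}, 47:789--801, 1980.

\bibitem{FL} S.~Friedland and R.~Loewy. Subspaces of symmetric matrices containing
matrices with a multiple first eigenvalue. \emph{Pacific J. Math.}, 62:389--399,
1976.

\bibitem{GG} P.~G\'erard and S.~Grellier. Multiple singular values of Hankel
operators. arXiv:1402.1716, 2014.

\bibitem{GNZ} N.~Golyandina, V.~Nekrutkin, and A.~Zhigljavsky. \emph{Analysis of
Time Series Structure: SSA and Related Techniques}. Chapman \& Hall/CRC, 2001.

\bibitem{GS} N.~Golyandina and A.~Shlemov. Semi-nonparametric singular spectrum
analysis with projection. arXiv:1507.05286, 2015.

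\bibitem{Ios} J.~Iosevich. Fourier geometry and the effective rank of Hankel
matrices. arXiv:2612.35941, 2026.

\bibitem{KMS} M.~Kapralov, C.~Musco, and K.~Sheth. Sublinear time low-rank
approximation of Hankel matrices. arXiv:2511.21418, 2025.

\bibitem{LP} H.~J. Landau and H.~O. Pollak. Prolate spheroidal wave functions,
Fourier analysis and uncertainty, III. \emph{Bell System Tech. J.}, 41:1295--1336,
1962.

\bibitem{Mah} K.~Mahler. An application of Jensen's formula to polynomials.
\emph{Mathematika}, 7:98--100, 1960.

\bibitem{Mil} V.~D. Milman. Operators of class $C_0$ and $C_0^*$ (in Russian).
\emph{Teor. Funktsii Funktsional. Anal. i Prilozhen.}, 10:15--26, 1970.

\bibitem{Sle} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis, and
uncertainty, V: The discrete case. \emph{Bell System Tech. J.}, 57:1371--1430, 1978.

\end{thebibliography}

\end{document}
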